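# On the weights in the $O(1/t)$ convergence rate of the projection and contraction methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai, Gu and He proved an $O(1/t)$ gap bound for the projection and contraction methods. Their output is an average of the predictors weighted by the adaptive step lengths, while the extragradient method needs only the plain mean. We show that these weights are indispensable. Fix a constant prediction step size $\beta<1/L$ and a relaxation factor in $(0,2)$. For every $t$ and all nonnegative weights chosen in advance, there is a linear program with three nonnegative variables and three inequality constraints on which the gap is $\Omega(1/\sqrt t)$. The same holds for weights given by a positive continuous function of the step length, unless they are proportional to it on the range that occurs for skew-symmetric problems. The order $1/\sqrt t$ is attained by the plain mean. On each fixed problem its gap is $o(1/\sqrt t)$, and nonlinear examples in $R^6$ show that this cannot be sharpened. We also determine the exact leading constant of the original $O(1/t)$ rate.

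**Keywords** Variational inequality · Projection and contraction method · Ergodic average · Lower bound

## 1 Introduction

Consider the variational inequality of finding $u^*\in\Omega$ with

$$\langle F(u^*),u-u^*\rangle\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

Here $\Omega\subset R^n$ is closed and convex, $F:R^n\to R^n$ is monotone and $L$-Lipschitz continuous, and the solution set $\Omega^*$ is nonempty. We call the problem *skew* if $F(u)=Mu+q$ with $M^T=-M$. The primal-dual optimality system of a linear program is a skew problem on the nonnegative orthant.

We fix a prediction step size $\beta$ with $\nu:=\beta L\in(0,1)$. Given $u^k$, put

$$\tilde u^k=P_\Omega[u^k-\beta F(u^k)],\qquad e^k=u^k-\tilde u^k,\qquad d^k=e^k-\beta\big(F(u^k)-F(\tilde u^k)\big). \tag{1.2}$$

The projection and contraction (PC) methods [7, 11, 12] follow the predictor $\tilde u^k$ by one of the corrections

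$$\text{(Method I)}\qquad u^{k+1}=u^k-\alpha_kd^k, \tag{1.3}$$

$$\text{(Method II)}\qquad u^{k+1}=P_\Omega[u^k-\alpha_k\beta F(\tilde u^k)], \tag{1.4}$$

with the step length

$$\alpha_k=\gamma\varrho_k,\qquad \varrho_k=\frac{\langle e^k,d^k\rangle}{\|d^k\|^2},\qquad\gamma\in(0,2). \tag{1.5}$$

Taking $\alpha_k=1$ instead gives Tseng's method [13] in (1.3) and the extragradient (EG) method [8] in (1.4).

Let $u^0\in\Omega$ and $R\ge\operatorname{dist}(u^0,\Omega^*)$. The accuracy of a point $v\in\Omega$ is measured by

$$\operatorname{Gap}(v)=\sup\{\langle F(u),v-u\rangle : u\in\Omega,\ \|u-u^0\|\le R\}.$$

Two natural outputs are

$$\bar u_t=\frac1{t+1}\sum_{k=0}^t\tilde u^k\qquad\text{and}\qquad \tilde u_t=\frac{\sum_{k=0}^t\varrho_k\tilde u^k}{\sum_{k=0}^t\varrho_k}.$$

For the EG method, the plain mean $\bar u_t$ has gap $O(1/t)$ by Nemirovski's theorem [9]. For both PC methods, Cai, Gu and He [1, Theorem 5.1] proved

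$$\operatorname{Gap}(\tilde u_t)\le\frac{R^2}{2\gamma\beta\sum_{k=0}^t\varrho_k}=O(1/t). \tag{1.6}$$

One might expect the weights in (1.6) to be a convenience of the proof. On skew problems they all lie in $[1/(1+\nu^2),1]$, so they are almost equal when $\nu$ is small. Moreover, several methods with fixed step sizes keep the rate $O(1/t)$ under quite different weights, for example polynomially increasing ones [3]. We prove that this expectation is wrong. The following results hold for both PC methods and all $\nu\in(0,1)$, $\gamma\in(0,2)$.

- No convex combination of the predictors with coefficients fixed in advance has a worst-case gap of smaller order than $LR^2/\sqrt t$. The examples are linear programs of fixed size, whose data depend on $t$ and on the coefficients (Theorem 4.1). The plain mean attains this order (Theorem 4.2).
- For weights $\phi(\varrho_k)$ with $\phi$ positive and continuous, there is no intermediate worst-case rate on skew problems. It is $O(1/t)$ if $\phi(\varrho)/\varrho$ is constant on $[1/(1+\nu^2),1]$, and $\Theta(1/\sqrt t)$ otherwise (Corollary 4.3).
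- The loss also occurs on a problem that does not depend on $t$. For any sequence $\varepsilon_t\to0$, there is a nonlinear problem in $R^6$ with $\operatorname{Gap}(\bar u_t)>\varepsilon_t/\sqrt{t+1}$ infinitely often (Theorem 5.2).
- The worst-case gap of $\tilde u_t$ is asymptotic to $(1+\nu^2)R^2/(2\gamma\beta t)$. With the same $\beta$, the PC methods therefore have a smaller leading constant than the EG method exactly when $\gamma>1+\nu^2$ (Theorem 6.1).

The general lower bounds for first-order methods have order $1/t$ [9, 10], so they cannot distinguish between averages. Golowich et al. [4] proved an $\Omega(1/\sqrt t)$ bound for the *last* iterate of the EG method. We borrow from them the use of a rotation with frequency of order $1/\sqrt t$. In their example, averaging restores the rate $O(1/t)$. Our new ingredient is a resonance between the step length and the rotation, which defeats averaging. Gu and Yang [6] found the exact ergodic constant of the relaxed proximal point algorithm, and Sect. 6 adapts their example. Further upper bounds for PC-type methods are given in [2] for linear variational inequalities and in [14] for monotone equations. We know of no earlier lower bound above the order $1/t$ for the plain mean of these methods.

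Section 2 collects the basic inequalities. Section 3 constructs the resonance. Sections 4 and 5 treat the worst case and the single problem, respectively. Section 6 determines the constant in (1.6), and Sect. 7 concludes.

All norms are Euclidean. We identify $\mathbb C^n$ with $R^{2n}$, so that $\langle u,v\rangle=\operatorname{Re}\sum_j\overline{u_j}v_j$.

## 2 Preliminaries

If $e^k=0$, then $u^k$ is a solution and the iteration is stationary; we then set $\varrho_k=1$. Otherwise, write $\langle e^k-d^k,e^k\rangle=\mu\|e^k\|^2$ and $\|e^k-d^k\|=r_k\|e^k\|$. The assumptions on $F$ give $0\le\mu\le r_k\le\nu$. Hence

$$\frac1{1+r_k^2}\le\varrho_k=\frac{1-\mu}{1-2\mu+r_k^2}\le\frac{\|e^k\|}{\|d^k\|}\le\frac1{1-\nu}. \tag{2.1}$$

For skew problems $\mu=0$. Thus $\varrho_k\in J$ in general and $\varrho_k\in I$ for skew problems, where

$$I=\Big[\frac1{1+\nu^2},1\Big],\qquad J=\Big[\frac1{1+\nu^2},\frac1{1-\nu}\Big].$$

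Our analysis allows more general step lengths than (1.5).

**Definition 2.1** (Step rule) A step rule is a continuous function $\alpha$ on $J$ with $0<\alpha(\varrho)<2\varrho$. It is used in (1.3) or (1.4) through $\alpha_k=\alpha(\varrho_k)$.

Both $\alpha(\varrho)=\gamma\varrho$ and $\alpha\equiv1$ are step rules.

**Definition 2.2** (Average) Let $\phi:J\to(0,\infty)$ be continuous, and let $a_0,\dots,a_t\ge0$ have sum one. The corresponding average is

$$v_t=\frac{\sum_{k=0}^ta_k\phi(\varrho_k)\tilde u^k}{\sum_{k=0}^ta_k\phi(\varrho_k)}. \tag{2.2}$$

We write $\psi=\phi/\alpha$ for the ratio of weight to step length.

Weights fixed in advance correspond to $\phi\equiv1$. For the PC methods, $\psi(\varrho)=1/(\gamma\varrho)$ is then strictly decreasing.

Lemmas 5.1 and 5.2 of [1] concern a single iteration with an arbitrary positive relaxation factor. With the factor $\alpha_k/\varrho_k$, they state that

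$$2\alpha_k\beta\langle F(\tilde u^k),\tilde u^k-u\rangle+\alpha_k(2\varrho_k-\alpha_k)\|d^k\|^2\le\|u^k-u\|^2-\|u^{k+1}-u\|^2,\quad\forall u\in\Omega. \tag{2.3}$$

Here $u^k\in R^n$ is arbitrary for Method I, and $u^k\in\Omega$ for Method II. The second term is at least $c_0\|e^k\|^2$, where $c_0>0$ depends only on $\alpha$ and $\nu$. For $u=u^*\in\Omega^*$ the first term is nonnegative, and so

$$\|u^{k+1}-u^*\|\le\|u^k-u^*\|,\qquad c_0\sum_{k\ge0}\|e^k\|^2\le\|u^0-u^*\|^2. \tag{2.4}$$

Every cluster point is therefore a solution, and $u^k$ converges to one.

We also need the estimate

$$\|u^{k+1}-u^k\|\le2\|e^k\|. \tag{2.5}$$

Since $\alpha_k\le2\varrho_k$, we have $\|e^k-\alpha_kd^k\|\le\|e^k\|$. It thus suffices to show that $\|u^{k+1}-\tilde u^k\|\le\|e^k-\alpha_kd^k\|$. For Method I this is an equality. For Method II, the vector $d^k-\beta F(\tilde u^k)$ is normal to $\Omega$ at $\tilde u^k$. Hence $\tilde u^k=P_\Omega[\tilde u^k+\alpha_kd^k-\alpha_k\beta F(\tilde u^k)]$, and the claim follows because $P_\Omega$ is nonexpansive.

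Finally, replacing $F$ by $\beta F$ reduces everything to $\beta=1$, $L=\nu$. A dilation of the problem by $\lambda$ multiplies $R$ by $\lambda$ and the gap by $\lambda^2$. In the constructions of Sects. 3–5 we may therefore take $\beta=1$ and any convenient value of $R$.

## 3 The step length along a slow rotation

It is classical that changing the speed along a closed orbit changes the time average of the orbit. We arrange for the rule (1.5) to cause such a change. This is possible because $d^k$ contains the variation of $F$ normal to $\Omega$, which the projection discards.

### 3.1 The model problems

Write $u=(x,w)\in\mathbb C^2\times\mathbb C$. Let $b\in R^2$ with $s:=\|b\|^2\in(0,\nu^2)$. For a monotone map $G$ on $\mathbb C^2$ with Lipschitz constant at most $\nu-\|b\|$, set

$$\Omega=\mathbb C^2\times\{0\},\qquad F(x,w)=\big(G(x)+ibw,\ ib^Tx\big). \tag{3.1}$$

The terms containing $b$ form a skew-symmetric map of norm $\|b\|$. Thus $F$ is monotone and $\nu$-Lipschitz. The solutions are the points $(x,0)$ with $G(x)=0$.

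Substitution in (1.2) gives $\tilde u^k=(\tilde x^k,0)$ and

$$e^k=\big(G(x^k)+ibw^k,\ w^k\big),\qquad d^k=\big(G(\tilde x^k),\ \zeta^k\big),\qquad \zeta^k:=(1+s)w^k-ib^TG(x^k). \tag{3.2}$$

Both methods satisfy

$$x^{k+1}=x^k-\alpha_kG(\tilde x^k). \tag{3.3}$$

Method II has $w^k\equiv0$. Method I has $w^{k+1}=w^k-\alpha_k\zeta^k$, and consequently

$$\zeta^{k+1}=\big(1-(1+s)\alpha_k\big)\zeta^k-ib^T\big(G(x^{k+1})-G(x^k)\big). \tag{3.4}$$

Let $\Lambda$ be a Hermitian $2\times2$ matrix with eigenvalues $1$ and $2$. Define

$$\sigma(x)=\frac{|b^T\Lambda x|^2}{\|\Lambda x\|^2}\in[0,s],\qquad
p(\sigma)=\begin{cases}1-\sigma/(1+s)&\text{for Method I},\\ 1/(1+\sigma)&\text{for Method II}.\end{cases}$$

In both cases, $p$ is a decreasing bijection of $[0,s]$ onto $[1/(1+s),1]$. In what follows, $\omega>0$ is a small frequency.

**Lemma 3.1** *Let $\|x^k\|$ lie in a fixed compact subinterval of $(0,\infty)$, and let $G(x)=i\omega\Lambda x$ at $x=x^k$ and $x=\tilde x^k$. For Method I, assume also that $\zeta^k=O(\omega^2)$. Then*

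$$e^k=O(\omega)\qquad\text{and}\qquad\varrho_k=p(\sigma(x^k))+O(\omega).$$

*Proof* Put $g=i\omega\Lambda x^k$, whose norm is of exact order $\omega$. For Method II, (3.2) gives
$$e^k=(g,0),\qquad d^k=(g,-ib^Tg)+O(\omega^2).$$
For Method I, we have $w^k=ib^Tg/(1+s)+O(\omega^2)$, and therefore
$$e^k=\Big(g-\frac{bb^Tg}{1+s},\ w^k\Big)+O(\omega^2),\qquad d^k=(g,0)+O(\omega^2).$$
Insert these expressions in the definition of $\varrho_k$. □

**Lemma 3.2** *Let $G(x)=i\omega\Lambda x$ with $\omega$ sufficiently small. For every $x^0$ there is $w^0$ such that Method I, started at $(x^0,w^0)$, satisfies $w^k=O(\omega\|x^k\|)$ and $\zeta^k=O(\omega^2\|x^k\|)$ uniformly in $k\ge0$.*

*Proof* By (3.2), $d^k=D_\omega u^k$, where the complex matrix $D_\omega$ is a polynomial in $\omega$ and $D_0=\operatorname{diag}(0,0,1+s)$. The eigenvalue $1+s$ of $D_0$ is simple. Hence $D_\omega$ has a left eigenvector $(\ell^T,1)$ with $\ell=O(\omega)$.

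The subspace $\{w=-\ell^Tx\}$ is invariant under $D_\omega$. If $u^0$ lies in it, so do all $u^k$ and $d^k$. Thus $w^k=-\ell^Tx^k$ and $\zeta^k=-\ell^TG(\tilde x^k)$, which gives both estimates. □

Fix $y_0\ne0$ and consider the $2\pi$-periodic orbit $y(\theta)=\exp(-i\theta\Lambda)y_0$. Suppose that $G(x)=G_0(x)+i\omega\Lambda x$ and that $x^k$ stays in a fixed bounded set. Starting from an index $k_0$, define the phases

$$\theta_{k_0}=0,\qquad\theta_{k+1}=\theta_k+\omega\alpha_k. \tag{3.5}$$

By (3.3), the difference $x^{k+1}-\exp(-i\omega\alpha_k\Lambda)x^k$ is $O(\omega^2+\omega\|e^k\|+\|G_0(\tilde x^k)\|)$. The exponential is unitary, so these errors add up. With $C$ independent of $k$ and $\omega$,

$$\|x^k-y(\theta_k)\|\le\|x^{k_0}-y_0\|+C\sum_{j=k_0}^{k-1}\big(\omega^2+\|e^j\|^2+\|G_0(\tilde x^j)\|\big). \tag{3.6}$$

### 3.2 The bias of an average

Put $\Psi=\psi\circ p$ and define the bias vector

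$$m=\frac1{2\pi}\int_0^{2\pi}\Psi\big(\sigma(y(\theta))\big)\,y(\theta)\,d\theta .$$

**Lemma 3.3** *Suppose that $m\neq0$. There are $\kappa,\delta>0$, independent of $\omega$, with the following property. Let $\omega\le\delta$, and let $W$ consist of $N\ge1/(\delta\omega)$ consecutive indices. If the phases (3.5) satisfy*

$$\|\tilde x^k-y(\theta_k)\|\le\delta,\qquad\big|\varrho_k-p\big(\sigma(y(\theta_k))\big)\big|\le\delta,\qquad\forall k\in W, \tag{3.7}$$

*then*
$$\sum_{k\in W}\phi(\varrho_k)\langle m,\tilde x^k\rangle\ge\kappa\|m\|N.$$

*Proof* The function $h(\theta)=\Psi(\sigma(y(\theta)))\langle m,y(\theta)\rangle$ is continuous and periodic, with mean $\|m\|^2$. The integrals of $h-\|m\|^2$ over all intervals are therefore bounded in absolute value by a constant $C$. For small $\delta$, uniform continuity and (3.7) give

$$\phi(\varrho_k)\langle m,\tilde x^k\rangle=\frac1\omega\int_{\theta_k}^{\theta_{k+1}}\psi(\varrho_k)\langle m,\tilde x^k\rangle\,d\theta\ge\frac1\omega\int_{\theta_k}^{\theta_{k+1}}\Big(h(\theta)-\frac{\|m\|^2}2\Big)d\theta .$$

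The sum over $W$ is at least $\frac12\|m\|^2N\min\alpha-C/\omega$, and $C/\omega\le C\delta N$. Decreasing $\delta$ if necessary, we may take $\kappa=\frac14\|m\|\min\alpha$. □

It remains to make $m$ nonzero. Let $f_1,f_2$ be orthonormal vectors with $\Lambda f_j=jf_j$, and write $y_0=z_1f_1+z_2f_2$. Then

$$\sigma(y(\theta))=\frac{|z_1b^Tf_1+2z_2b^Tf_2\exp(-i\theta)|^2}{|z_1|^2+4|z_2|^2}=\sigma_0+\sigma_1\cos(\theta-\theta_*) \tag{3.8}$$

for some $\sigma_0,\sigma_1\ge0$ and $\theta_*$. The step length thus oscillates at the difference of the two frequencies, which equals the first frequency. This is the resonance. The $f_1$-coordinate of $m$ is

$$\frac{z_1\exp(-i\theta_*)}{2\pi}\,Q(\sigma_0,\sigma_1),\qquad Q(\sigma_0,\sigma_1):=\int_0^{2\pi}\Psi(\sigma_0+\sigma_1\cos\theta)\cos\theta\,d\theta. \tag{3.9}$$

If $\psi$ is strictly monotone, then $Q\ne0$ whenever $\sigma_1>0$. The next lemma covers the general case.

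**Lemma 3.4** *If $\psi$ is not constant on $I$, then $b$ and $y_0$, with $\|y_0\|\le1$, can be chosen so that $m\ne0$ for $\Lambda=\operatorname{diag}(1,2)$.*

*Proof* Choose $s<\nu^2$ such that $\psi$ is not constant on $[1/(1+s),1]$. There are then $0<\sigma'<\sigma''<s$ with $\Psi(\sigma')\ne\Psi(\sigma'')$. Let $\Phi$ be a primitive of $\Psi$. As $\sigma_1\downarrow0$,

$$\begin{aligned}\int_{\sigma'}^{\sigma''}Q(\sigma_0,\sigma_1)\,d\sigma_0&=\int_0^{2\pi}\big[\Phi(\sigma''+\sigma_1\cos\theta)-\Phi(\sigma'+\sigma_1\cos\theta)\big]\cos\theta\,d\theta\\&=\pi\sigma_1\big(\Psi(\sigma'')-\Psi(\sigma')\big)+o(\sigma_1).\end{aligned}$$

Hence $Q(\sigma_0,\sigma_1)\ne0$ for some pair with $0<\sigma_0-\sigma_1<\sigma_0+\sigma_1<s$. Define the angles $\chi,\tau$ by
$$\chi\mp\tau=\arccos\sqrt{(\sigma_0\pm\sigma_1)/s},$$
so that $0<\tau<\pi/4$. Take
$$b=\sqrt s\,(\cos\chi,\sin\chi)^T,\qquad y_0=(\cos\tau,\tfrac12\sin\tau)^T.$$
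Then $\sigma(y(\theta))$ is affine in $\cos\theta$. It equals $s\cos^2(\chi-\tau)=\sigma_0+\sigma_1$ at $\theta=0$, and $s\cos^2(\chi+\tau)=\sigma_0-\sigma_1$ at $\theta=\pi$. Since $z_1=\cos\tau\ne0$, (3.9) gives $m\ne0$. □

## 4 Convergence rate of the averages

We now prove the main lower bound.

**Theorem 4.1** *Fix Method I or II, $\nu\in(0,1)$, a step rule $\alpha$, and a positive continuous $\phi$ such that $\phi/\alpha$ is not constant on $I$. There is $c>0$, depending only on these data, with the following property. For all $L,R>0$, all $t\ge0$ and all $a_0,\dots,a_t$ as in Definition 2.2, there are a skew problem on $R^6_+$ with $\|M\|\le L$ and a point $u^0\in R^6_+$ with $\operatorname{dist}(u^0,\Omega^*)\le R$ such that*

$$\operatorname{Gap}(v_t)\ge\frac{cLR^2}{\sqrt{t+1}}. \tag{4.1}$$

*The problem is the optimality system of a linear program with three nonnegative variables and three inequality constraints.*

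*Proof* We first work with the model (3.1), and convert it into a linear program at the end.

*The trajectory.* Take $b,\Lambda,y_0$ from Lemma 3.4 and $\kappa,\delta$ from Lemma 3.3. For a small $\eta\in(0,1)$ and a large integer $N_0$, set

$$N=\max\{t+1,N_0\},\qquad\omega=\sqrt{\eta/N},\qquad G(x)=i\omega\Lambda x.$$

If $N_0$ is large, then $2\omega\le\nu-\|b\|$. Start at $x^0=y_0$, with $w^0=0$ for Method II and with $w^0$ from Lemma 3.2 for Method I. The origin is a solution, so $\|u^k\|\le\|u^0\|\le2$ by (2.4).

By (3.2), $e^k=O(\omega)$. Hence (3.6), with $G_0=0$ and $k_0=0$, gives
$$\|x^k-y(\theta_k)\|=O(\eta),\qquad 0\le k\le2N.$$
In view of Lemma 3.1, we can fix $\eta$ and then $N_0$, independently of $t$, so that (3.7) holds for all these $k$, and also $\omega\le\delta$ and $N\ge1/(\delta\omega)$.

*The starting point.* For $0\le j<N$, a run started at $u^j$ has the predictors $\tilde u^{j},\tilde u^{j+1},\dots$. Let $(\xi_j,0)$ be its average (2.2), and let $Z_j\le\max\phi$ be the denominator of that average. Applying Lemma 3.3 to each window $\{k,\dots,k+N-1\}$, we obtain

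$$\sum_{j=0}^{N-1}Z_j\langle m,\xi_j\rangle=\sum_{k=0}^ta_k\sum_{j=0}^{N-1}\phi(\varrho_{j+k})\langle m,\tilde x^{j+k}\rangle\ge\kappa\|m\|N.$$

Thus $\|\xi_j\|\ge\kappa/\max\phi$ for some $j$. We use this $u^j$ as the starting point and take $R=3$. All points $(x,0)$ with $\|x\|\le1$ are within distance $R$ of it. Therefore

$$\operatorname{Gap}(v_t)\ge\sup_{\|x\|\le1}\langle i\omega\Lambda x,\xi_j-x\rangle=\omega\|\Lambda\xi_j\|\ge\frac{\kappa}{\max\phi}\sqrt{\frac{\eta}{N_0(t+1)}}. \tag{4.2}$$

*The linear program.* The iteration commutes with multiplication by complex numbers of modulus one. We may thus assume that the last coordinate of the starting point is real and nonnegative. Replace $F$ by $F'=F+(0,4+4i)$, and replace $\Omega$ by

$$\Omega'=\{(x,w):\operatorname{Re}x_l,\operatorname{Im}x_l\ge-4\ \ (l=1,2),\quad\operatorname{Re}w,\operatorname{Im}w\ge0\}.$$

The starting point lies in $\Omega'$, and the origin is still a solution.

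Along the old trajectory, $\|u^k-F(u^k)\|\le4$ and $|b^T\tilde x^k|\le4$. Consequently, each point to be projected in the new problem has an unchanged $x$-part of norm at most $4$, and a $w$-part with nonpositive real and imaginary parts. Its projection is the same as before. Adding a constant to $F$ does not affect $d^k$. By induction, the trajectory is unchanged. The test points in (4.2) belong to $\Omega'$ and give the same values, so (4.2) remains valid.

Finally, the linear part of $F'$ is $iS$, where
$$S=\begin{pmatrix}\omega\Lambda&b\\b^T&0\end{pmatrix}$$
is real and symmetric. Translate $\Omega'$ to $R^6_+$ and separate real and imaginary parts. The operator becomes $(X,Y)\mapsto(g-S^TY,\ SX-h)$ with $g,h\in R^3$. This is the optimality system of $\min\{g^TX:SX\ge h,\ X\ge0\}$. Rescaling gives (4.1). □

The example also covers the self-adaptive rule for $\beta_k$ in [1, Algorithm 1], for the PC methods with weights fixed in advance. That rule starts from $\beta_0=1$ and makes no change while $r_k\in(0.4,0.95]$. Here $\psi$ is strictly monotone, so any pair $\sigma_0\pm\sigma_1\in(0,s)$ with $\sigma_1>0$ can be used in Lemma 3.4. Take $\nu=0.95$, $s=0.81$ and the pair that $p$ maps to $0.6$ and $0.8$. Since $\varrho_k=1/(1+r_k^2)$, for small $\delta$ the rule keeps $\beta_k=1$ throughout the run.

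The matching upper bound holds for all monotone Lipschitz problems.

**Theorem 4.2** *For either method, any step rule and any positive continuous $\phi$, the average (2.2) with equal $a_k$ satisfies*

$$\operatorname{Gap}(v_t)\le\frac{\psi(1)R^2+12R\sum_{k=0}^t|\psi(\varrho_k)-\psi(1)|\,\|e^k\|}{2\beta(t+1)\min\phi}. \tag{4.3}$$

*In particular, $\operatorname{Gap}(v_t)\le CLR^2/\sqrt{t+1}$ with $C=C(\nu,\alpha,\phi)$. On each fixed problem, $\operatorname{Gap}(v_t)=o(1/\sqrt t)$.*

*Proof* Let $u\in\Omega$ with $\|u-u^0\|\le R$, and put $\Delta_k=\|u^k-u\|^2-\|u^{k+1}-u\|^2$. By (2.4), $\|u^k-u\|\le3R$. Hence $|\Delta_k|\le12R\|e^k\|$ by (2.5). Monotonicity and (2.3) yield

$$2\beta\phi(\varrho_k)\langle F(u),\tilde u^k-u\rangle\le\psi(\varrho_k)\Delta_k\le\psi(1)\Delta_k+12R\,|\psi(\varrho_k)-\psi(1)|\,\|e^k\|.$$

Summation proves (4.3). By (2.4) and the Cauchy–Schwarz inequality, $\sum_{k\le t}\|e^k\|\le R\sqrt{(t+1)/c_0}$. The same argument applied to the tails of the series shows that this sum is $o(\sqrt t)$ on a fixed problem. □

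Since $\varrho_k\in I$ on skew problems, the two theorems give a dichotomy.

**Corollary 4.3** *Let the $a_k$ be equal. The worst-case gap of (2.2) over skew problems is $O(LR^2/t)$ if $\phi/\alpha$ is constant on $I$. Otherwise it is $\Theta(LR^2/\sqrt t)$, both over skew problems and over all monotone $L$-Lipschitz problems.*

For example, among the weights $\varrho_k^{\,\lambda}$ with real $\lambda$, only $\lambda=1$ gives the PC methods a worst-case rate better than $1/\sqrt t$. For the EG method, only $\lambda=0$ does.

The constraints in Theorem 4.1 cannot be removed in general. To see this, we adapt the argument of [5] for the monotonicity of the EG residual.

**Proposition 4.4** *If $\Omega=R^n$ and $\alpha_k=\varrho_k$, then $\operatorname{Gap}(\bar u_t)\le C(\nu)LR^2\sqrt{\log(t+2)}/(t+1)$.*

*Proof* Here $e^k=\beta F(u^k)$, $d^k=\beta F(\tilde u^k)$ and $u^{k+1}=u^k-\varrho_kd^k$. Monotonicity gives $\langle e^{k+1}-e^k,d^k\rangle\le0$. Lipschitz continuity and the definition of $\varrho_k$ give
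$$\|e^{k+1}-d^k\|\le\nu\|e^k-\varrho_kd^k\|\le\nu\|e^k-d^k\|.$$
It follows that
$$\|e^{k+1}\|^2-\|e^k\|^2\le\|e^{k+1}-d^k\|^2-\|e^k-d^k\|^2\le-(1-\nu^2)\|e^k-d^k\|^2 .$$
Multiplying by $k+1$, summing and using (2.4), we get $\sum_k(k+1)\|e^k-d^k\|^2=O(R^2)$. Hence $\sum_{k\le t}\|e^k-d^k\|=O(R\sqrt{\log(t+2)})$. Since $|\varrho_k-1|\,\|d^k\|\le\|e^k-d^k\|$, the assertion follows from (2.1) and (4.3) with $\psi(\varrho)=1/\varrho$. □

## 5 Slow convergence on a single problem

In this section $\alpha_k=\gamma\varrho_k$ and $\phi\equiv1$. We place infinitely many resonances, on smaller and smaller scales, in one problem of the form (3.1).

As $\nu$ is only an upper bound for the Lipschitz constant, we may decrease it until $\gamma(1+\nu^2)<2(1-\nu)$. Fix $b$ with $\|b\|=\nu/2$, and let $u^0=0$ and $R=1$. The recursion (3.4) is then stable, because

$$\vartheta:=\max_{\varrho\in J}|1-(1+s)\gamma\varrho|<1.$$

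Let $\mathcal C$ be the set of monotone $(\nu/2)$-Lipschitz maps on $\mathbb C^2$. It is complete in the metric $\sup_x\|G(x)-G'(x)\|/(1+\|x\|)$. One iteration depends continuously on $(u^k,G)$. This is clear where $e^k\neq0$, and it follows from (2.5) where $e^k=0$. Hence, for fixed $t$, both $u^t$ and $\operatorname{Gap}(\bar u_t)$ are continuous on $\mathcal C$.

We call $G\in\mathcal C$ *flat* if its Lipschitz constant is less than $\nu/2$ and its zero set is a closed ball of positive radius contained in the unit ball.

**Lemma 5.1** *Let $G_0$ be flat, with zero set $Z$. There are $z\in\operatorname{int}Z$, a Hermitian $\Lambda$ with eigenvalues $1,2$, and $c_1>0$ with the following property. For every sufficiently small $\omega>0$, the problem with $G(x)=G_0(x)+i\omega\Lambda(x-z)$ satisfies $\operatorname{Gap}(\bar u_t)\ge c_1/\sqrt{t+1}$ for some $t\ge1/\omega$.*

*Proof* The iterates for $G_0$ converge to a point $(x^\infty,0)$ with $x^\infty\in Z$. Choose a ball $B\subset Z$, with center $z$ and radius $r>0$, that has $x^\infty$ on its boundary. A translation in $x$ adds a constant to the last component of $F$, which affects neither the iteration nor the gap. We therefore use coordinates in which $z=0$, and put $y_0=x^\infty$.

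Choose orthonormal $f_1,f_2$ so that $z_1,z_2,b^Tf_1,b^Tf_2$ in (3.8) are all nonzero. This determines $\Lambda$ and gives $\sigma_1>0$. As $\psi$ is strictly monotone, $m\ne0$ by (3.9).

From now on, $u^k$ denotes the iterates for $G$. Let $\eta\in(0,1/4)$ be a number to be fixed below. The constants in $O(\cdot)$ do not depend on $\eta$, $\omega$ or $k$. The symbol $o(1)$ refers to $\omega\to0$ with $\eta$ fixed, uniformly in $k$.

*Arrival at $B$.* By continuity and a diagonal argument, there are indices $k_0=k_0(\omega)\le1/\omega$ with $u^{k_0}=(y_0,0)+o(1)$. The origin is a solution, so $\|u^k\|\le r+o(1)$ for $k\ge k_0$. Thus $G(x^k)=o(1)$ for these $k$. For Method I, (3.4) then gives $\zeta^k=o(1)$. For both methods we conclude from (3.2) that
$$e^k=o(1),\qquad k\ge k_0.$$

*Crossing the boundary of $B$.* Monotonicity gives $\langle G_0(x),x-x'\rangle\ge0$ for all $x'\in B$. Hence

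$$\langle G(x),x\rangle=\langle G_0(x),x\rangle\ge r\|G_0(x)\|. \tag{5.1}$$

In particular, the origin is the only zero of $G$, and so $u^k\to0$. Let $k_1$ be the first index after $k_0$ with $\|u^{k_1}\|\le(1-\eta)r$. By (2.5), $\|u^{k_1}\|\ge(1-\eta)r-o(1)$. Summing (2.3) with $u=0$ and using (5.1), we obtain, for small $\omega$,

$$\sum_{k=k_0}^{k_1-1}\big(\|G_0(\tilde x^k)\|+\|e^k\|^2\big)=O(\eta). \tag{5.2}$$

For the indices in this sum, $\|\tilde x^k\|\ge r/2$. Therefore
$$\omega r/2\le\|G(\tilde x^k)\|+\|G_0(\tilde x^k)\|\le2\|e^k\|+\|G_0(\tilde x^k)\|.$$
Square this inequality and sum. Since $G_0(\tilde x^k)$ is bounded, (5.2) gives

$$(k_1-k_0)\,\omega^2=O(\eta). \tag{5.3}$$

*Rotation inside $B$.* For $k\ge k_1$, both $x^k$ and $\tilde x^k$ lie in $B$, where $G(x)=i\omega\Lambda x$. Thus $G(x^{k+1})-G(x^k)=O(\omega^2)$. For Method I, (3.4) yields
$$|\zeta^k|\le o(1)\vartheta^{k-k_1}+O(\omega^2).$$
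For both methods, it follows that $\|e^k\|\le o(1)\vartheta^{k-k_1}+O(\omega)$. Put

$$k_2=k_1+\lceil1/\omega\rceil+1,\qquad N=\lceil\eta/\omega^2\rceil,\qquad k_3=k_2+N.$$

By (3.6), (5.2), (5.3) and the last estimate,
$$\|x^k-y(\theta_k)\|=O(\eta)+o(1),\qquad k_0\le k\le k_3.$$
Moreover, Method I has $\zeta^k=O(\omega^2)$ for $k\ge k_2$. We now fix $\eta$ sufficiently small. By Lemma 3.1, the hypotheses of Lemma 3.3 hold on $W=\{k_2,\dots,k_3-1\}$ for all small $\omega$. Hence $\|\sum_{k\in W}\tilde x^k\|\ge\kappa N$.

One of the indices $t=k_2-1$ and $t=k_3-1$ therefore satisfies $\|\sum_{k=0}^t\tilde x^k\|\ge\kappa N/2$. Both are at least $1/\omega$. Testing the gap with the points of $B\times\{0\}$, as in (4.2), we find

$$\sqrt{t+1}\,\operatorname{Gap}(\bar u_t)\ge\frac{r\omega\kappa N}{2\sqrt{k_3}}.$$

Since $N\ge\eta/\omega^2$ and $k_3=O(1/\omega^2)$, the right-hand side is bounded away from zero. □

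**Theorem 5.2** *Fix either PC method, $\gamma\in(0,2)$, $0<\beta<1/L$ and $R>0$. For every positive sequence $\varepsilon_t\to0$, there are a monotone $L$-Lipschitz map $F$ on $R^6$, a subspace $\Omega$, and $u^0\in\Omega$ with $\operatorname{dist}(u^0,\Omega^*)\le R$, such that*

$$\operatorname{Gap}(\bar u_t)>\frac{\varepsilon_t}{\sqrt{t+1}} \tag{5.4}$$

*for infinitely many $t$.*

*Proof* In order to repeat Lemma 5.1, we first modify the rotation so that it vanishes near its center. With $r=\|x\|$, define

$$H(x)=\chi_1(r)\,i\Lambda x+6\chi_2(r)\frac xr,\qquad\chi_1(r)=\min\{(r-2)_+,1\},\quad\chi_2(r)=\min\{(r-1)_+,2\},$$

and $H(0)=0$. This map is continuous, and it is smooth with bounded derivative away from three spheres. For $h=h_1x/r+h_2$ with $h_1$ real and $\langle h_2,x\rangle=0$, we have

$$\langle H'(x)h,h\rangle=\chi_1'(r)h_1\langle i\Lambda x,h_2\rangle+6\chi_2'(r)h_1^2+\frac{6\chi_2(r)}r\|h_2\|^2.$$

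For $2<r<3$, this is at least $-6|h_1|\|h_2\|+6h_1^2+2\|h_2\|^2\ge0$. Elsewhere the first term vanishes. Thus $H$ is monotone and Lipschitz. It vanishes on the unit ball and satisfies $\langle H(x),x\rangle>0$ outside it. Moreover, $H(x)-i\Lambda x$ is bounded.

Let $G_1=\frac\nu4(\mathrm{Id}-P)$, where $P$ is the projection onto the unit ball. This map is flat. Let $\mathcal B_1$ be the closed ball of radius one about $G_1$ in $\mathcal C$.

Suppose that a flat $G_n$ and a closed ball $\mathcal B_n$ about it have been chosen. Apply Lemma 5.1 to $G_n$. Since $\varepsilon_t\to0$, for small $\omega$ the map $G_n+i\omega\Lambda(\cdot-z)$ lies in the interior of $\mathcal B_n$ and satisfies (5.4) at some $t_n\ge n$. We also require $\operatorname{Lip}G_n+\omega\operatorname{Lip}H<\nu/2$. Set

$$G_{n+1}(x)=G_n(x)+\omega\tau H\big((x-z)/\tau\big).$$

As $\tau\downarrow0$, this map converges uniformly to $G_n+i\omega\Lambda(\cdot-z)$. For small $\tau$, it therefore lies in the interior of $\mathcal B_n$ and satisfies (5.4) at $t_n$. It vanishes on the ball $\|x-z\|\le\tau$, which is contained in the zero set of $G_n$. Outside this ball, $\langle G_{n+1}(x),x-z\rangle>0$. Hence $G_{n+1}$ is flat. By continuity, (5.4) holds at $t_n$ throughout a closed ball $\mathcal B_{n+1}\subset\mathcal B_n$ about $G_{n+1}$, of positive radius at most $2^{-n}$.

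The maps $G_n$ converge to some $G\in\bigcap_n\mathcal B_n$, which satisfies (5.4) at every $t_n$. Their zero sets are nested compact balls, so $G$ has a zero in the unit ball. The problem (3.1) with this $G$ has all the required properties, and rescaling completes the proof. □

## 6 The leading constant

We return to the average $\tilde u_t$ of [1]. Let $E_t$ be the supremum of $\operatorname{Gap}(\tilde u_t)$ over all monotone $L$-Lipschitz problems and all $u^0\in\Omega$ with $\operatorname{dist}(u^0,\Omega^*)\le R$.

**Theorem 6.1** *For both PC methods, all $\gamma\in(0,2)$, $\nu=\beta L\in(0,1)$ and $t\ge0$,*

$$\frac{(1+\nu^2)R^2}{2\beta(\gamma t+2+2\nu^2)}\le E_t\le\frac{(1+\nu^2)R^2}{2\beta\gamma(t+1)}. \tag{6.1}$$

*Proof* The upper bound follows from (1.6) and (2.1). For the lower bound we use a constant drift, as in [6], and add a constrained variable that keeps $\varrho_k$ at its minimum. Put
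$$\beta'=\frac{\beta}{1+\nu^2},\qquad g=\frac{R}{2\beta+\gamma\beta't},$$
and take

$$\Omega=R^2_+,\qquad F(x,w)=(g-Lw,\ Lx),\qquad u^0=(R,0).$$

The origin is a solution. Whenever $x^k\ge2\beta g$ and $0\le w^k\le2\nu\beta g$, (1.2) gives

$$\tilde u^k=(x^k-\beta g+\nu w^k,\ 0),\qquad d^k=\big(\beta g,\ (1+\nu^2)w^k-\nu\beta g\big),\qquad\varrho_k=\frac1{1+\nu^2}.$$

By induction, these conditions hold for all $k\le t$. Indeed, both methods give $x^k=R-k\gamma\beta'g$. Method II gives $w^k=0$, and Method I gives $w^k=\nu\beta'g\,(1-(1-\gamma)^k)$. Testing the gap with $u=0$, we obtain

$$\operatorname{Gap}(\tilde u_t)\ge g\Big(R-\beta g-\frac{\gamma\beta'gt}2\Big)=\frac{gR}2,$$

which is the left-hand side of (6.1). □

On this example the EG method coincides with Method II for $\gamma=1+\nu^2$. Together with (2.3), this places the worst-case gap of its plain mean between $R^2/(2\beta(t+2))$ and $R^2/(2\beta(t+1))$. With the same $\beta$, the asymptotic worst-case speed-up of the PC methods over the EG method is therefore exactly $\gamma/(1+\nu^2)$. For the values $\gamma=1.9$ and $\nu=0.95$ used in [1], this ratio is slightly below one. The factor of about two observed there is thus not a property of the worst-case gap at these parameters.

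## 7 Conclusions

For a constant prediction step size $\beta<1/L$ and $\gamma\in(0,2)$, the ergodic bound (1.6) has the best possible leading constant, and its weights are essential. Every nonnegative weighting fixed in advance loses at least a factor of order $\sqrt t$ in the worst case, already on linear programs of fixed size. For the plain mean, almost all of this loss can occur infinitely often on one problem. We have not treated combinations with negative coefficients, and the exact rate of the plain mean on unconstrained problems with $\gamma\neq1$ is left open.
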